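# Trading Sparsity for Matrix–Vector Products in Sparse Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Principal Component Analysis (SPCA) seeks a direction of large variance that involves only $k$ features. Chowdhury, Drineas, Woodruff, and Zhou showed that thresholding an approximate SVD comes within $O(\varepsilon)\operatorname{Tr}(A)$ of the optimum, if the output may have $k/\varepsilon^3$ non-zero entries. We ask how far the output sparsity $s$ and the number of matrix–vector products with the data matrix can be reduced together.

For $k\ge2$ and $s\ge\max\{k,1/\varepsilon\}$, we prove that every adaptive randomized algorithm needs $\lfloor\tilde\Omega(k/(s\varepsilon))\rfloor$ products, even if it may also lose a constant factor. With unrestricted computation between products, $\tilde O(1+k/(s\varepsilon))$ products suffice. This upper bound has no multiplicative loss when no diagonal entry of $A$ exceeds $\operatorname{Tr}(A)/s$. In general it loses a fixed factor, which can be arbitrarily close to one. For additive error $\varepsilon$ on matrices whose rows have norm at most one, the complexity is $\tilde\Theta(k/\varepsilon^2)$ for every $s\ge k\ge2$. The lower bounds are unconditional and use the Park–Pham theorem on selector processes.

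## 1 Introduction

Principal components are usually computed by repeatedly multiplying a data matrix with vectors. The resulting directions involve all features, which makes them hard to read, and SPCA addresses this by limiting their support. Many practical SPCA methods keep the same computational pattern and add a thresholding step. Such a method has two costs: the products it performs and the features it reports.

Formally, let $X\in\mathbb R^{m\times n}$ be a data matrix, let $A=X^\top X$, and define

$$\mathcal Z^*=\max\{x^\top Ax:\ \|x\|\le1,\ \|x\|_0\le k\}.\tag{1}$$

Chowdhury et al. [6] gave two thresholding algorithms for eqn. (1).

- The first, `spca-svd`, returns $k/\varepsilon^3$ non-zeros and loses at most $3\varepsilon\operatorname{Tr}(A)$. They propose to implement it with block Krylov iteration [13].
- The second, `spca-sdp`, assumes unit row norms and achieves $\mathcal Z^*/\alpha-\varepsilon$ with $O(\beta^2k^2/\varepsilon^2)$ non-zeros. Here $\alpha$ and $\beta$ depend on the solution of a semidefinite program.

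We study two corresponding guarantees for an output $z$ with $\|z\|\le1$ and $\|z\|_0\le s$:

$$z^\top Az\ge\mathcal Z^*/\alpha-\varepsilon\operatorname{Tr}(A),\tag{2}$$

$$z^\top Az\ge\mathcal Z^*-\varepsilon\quad\text{whenever all rows of }A\text{ have norm at most one}.\tag{3}$$

For us, $\alpha\ge1$ is a fixed constant. Eqn. (2) with $\alpha=1$ is the guarantee of `spca-svd`, after rescaling $\varepsilon$. Eqn. (3) asks for the best case of the guarantee of `spca-sdp` on every input.

A *product* returns $Xv$ or $X^\top w$ exactly, for a real vector chosen by the algorithm. Algorithms may be adaptive and randomized, have unrestricted computation, and must succeed with probability $2/3$. Since $Av$ costs two products, our lower bounds also cover algorithms that multiply by $A$.

**Notation.** Throughout, $2\le k\le s\le n$ and $0<\varepsilon\le1$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $X_I$ for the columns of $X$ indexed by $I$, and $1_I$ for the indicator vector of $I$. Gaussian matrices have independent $N(0,1)$ entries. Constants may depend on $\alpha$, and tildes hide powers of $\ln(2n/\varepsilon)$. We call $A$ *$s$-flat* if $A_{ii}\le\operatorname{Tr}(A)/s$ for all $i$. Every correlation matrix is $s$-flat.

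### 1.1 Our Contributions

Our main result is a trade-off between the two costs. For $s\ge\max\{k,1/\varepsilon\}$, guarantee (2) requires about $k/(s\varepsilon)$ products, up to logarithmic factors (Theorem 2.1). This bound is attained, again up to logarithmic factors, for $\alpha=1$ on $s$-flat matrices and for every fixed $\alpha>1$ on all matrices (Theorem 3.1). In both settings, for $k\ge1/\varepsilon$, we obtain the following picture.

| Number of products | Best possible sparsity |
|---|---|
| $\tilde O(1)$ | $\tilde\Theta(k/\varepsilon)$ |
| $\tilde O(1/\sqrt\varepsilon)$ | $\tilde\Theta(k/\sqrt\varepsilon)$ |
| $O(1/\varepsilon)$ | $k$ |

The middle row corresponds to the running time quoted in [6]. No thresholding rule, restart strategy, or choice of Krylov space can beat it within that budget.

Guarantee (3) has no such trade-off. It requires $\tilde\Omega(k/\varepsilon^2)$ products for every $s$ (Theorem 2.1), and $\tilde O(k/\varepsilon^2)$ non-adaptive products achieve it with $s=k$ (Theorem 4.1).

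The upper bounds use exhaustive search. Their role is to show that the lower bounds cannot be raised.

### 1.2 Prior work

Worst-case approximation of SPCA was studied in [5, 6, 7, 14]. Iakovidis and Pensia [9] recently obtained a $k^{1/(2L)}$-approximation with $k^{O(L)}$ non-zeros, given the entries of $A$. Hardness results such as [4, 5] rest on complexity assumptions and do not count products.

Unconditional product lower bounds are known for PCA [18], low-rank approximation [21], and approximation with a fixed sparsity pattern [1]. Adaptive sensing bounds such as [2] concern scalar measurements of a sparse vector.

The closest result on sparse planted structure that we know is by Rashtchian, Woodruff, Ye, and Zhu [17]. They show that finding a planted $k\times k$ biclique takes $\tilde\Theta(n/k)$ bounded-precision products when $k=o(\sqrt n)$, and they also give bounds for an SPCA detection problem. Their biclique argument reveals all but one planted vertex, so it concerns exact recovery. We need to exclude even weak correlation, for real queries and for planted sets of nearly linear size.

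Several ingredients of our proofs come from earlier work.

- Truncated likelihood ratios for adaptive products are due to Simchowitz, El Alaoui, and Recht [18], whose spike is uniform on the sphere. We replace spherical concentration by the theorem of Park and Pham [15]. A different link between that circle of ideas and planted models appears in [12].
- Our algorithms use diagonal thresholding [10], a truncated power step [20], and the Gaussian sign identity of one-bit sensing [16].
- Estimating each link of a chain separately appears in uniform mean estimation [3].

## 2 Lower Bounds via a Hidden Submatrix

Our hard instance places a small block with positive mean inside a Gaussian matrix. The dimension is just large enough that no $s$-sparse vector profits from the noise, so a good output must correlate with the block.

**Theorem 2.1.** *Fix $\alpha\ge1$. There is a constant $c>0$ such that the following hold for all $s\ge k\ge2$ and $\varepsilon\in(0,1]$, on inputs of dimension $\operatorname{poly}(s/\varepsilon)$.*

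*(a) An algorithm that achieves (2) on all $s$-flat matrices makes at least*
$$\left\lfloor\frac{c\,k}{(1+s\varepsilon)\ln^4(2s/\varepsilon)}\right\rfloor\quad\text{products.}$$

*(b) An algorithm that achieves (3) makes at least $\lfloor ck/(\varepsilon^2\ln(2s/\varepsilon))\rfloor$ products.*

The proof rests on the following planted model. Split $[m]$ into $a$ equal blocks and $[N]$ into $b$ equal blocks. Form $U\subseteq[m]$ and $S\subseteq[N]$ by choosing one uniform element from each block, independently. Let

$$Y=G+\nu1_U1_S^\top,\qquad G\in\mathbb R^{m\times N}\text{ Gaussian}.$$

**Lemma 2.2.** *There is an absolute constant $K\ge8$ with the following property. Let $q\ge1$ and $r\ge\ln(m+N)$ be integers, and suppose that*

$$h\ge K\max\left\{\frac{a(a+q)}m,\frac{b(b+q)}N\right\},\qquad\nu^2h\le\frac1r.\tag{4}$$

*If an algorithm makes at most $q-1$ products with $Y$ or $Y^\top$ and outputs $w$ with $\|w\|\le1$, then $\langle w,1_S\rangle^2\le h$ with probability at least $0.99$.*

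Informally, whenever the span of the queries captures much of $1_S$, some subset $T\subseteq S$ from a short list witnesses this. Until that happens, the answers can raise the likelihood of $T\subseteq S$ only by a factor $e^{O(|T|)}$, which is too little for any witness on the list to occur. The proof is in Appendix A.

**Proof of Theorem 2.1.** *The instance.* Let $r=\lceil C_0\ln(2s/\varepsilon)\rceil$. We will choose a signal strength $\theta>0$ and an integer $d\ge1$ separately for the two parts. Set

$$b=\lfloor k/(2d)\rfloor,\quad\kappa=2Kr\theta^2,\quad q=\lfloor b/\kappa\rfloor,\quad a=\min\{b,q\},$$
$$s'=\lceil s/d\rceil,\quad\delta=\min\{\theta,1\}/20.$$

We show that $q$ products are necessary, so we may assume $q\ge1$.

Let $m$ be the least multiple of $a$ that is at least $C_1rs'/\delta^2$, where $C_1$ is a large absolute constant. Let $N$ be the least multiple of $b$ that is at least $(1+2\kappa^2)m$. Our choices will satisfy $\theta=O(1)$ and $\theta^{-2}=O(r+\varepsilon^{-2})$. Hence a large enough $C_0$ ensures $r\ge\ln(m+N)$ and $r\ge(2+\theta)^2$.

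Put $\nu=\theta\sqrt{m/(ab)}$ and $h=1/(r\nu^2)=2Kab/(\kappa m)$. We check eqn. (4). The bound involving $m$ follows from $a+q\le2q\le2b/\kappa$. The bound involving $N$ is equivalent to $N\ge\kappa m(b+q)/(2a)$. If $q\ge b$, the right-hand side is at most $m$. If $q<b$, then $a=q\ge b/(2\kappa)$ and it is at most $2\kappa^2m$.

Let $u=1_U/\sqrt a$ and $x=1_S/\sqrt b$, and define

$$X_0=[\,I_m,\ G/\sqrt m\,],\qquad X_1=[\,I_m,\ Y/\sqrt m\,]=X_0+\theta u(0,x)^\top.$$

The input $X$ repeats each column of $X_1$ exactly $d$ times, scaled by $1/\sqrt d$. Thus $X=X_1E$ for a known matrix $E$ with orthonormal rows, and each product with $X$ or $X^\top$ costs one product with $Y$ or $Y^\top$.

The singular values of an $N_1\times N_2$ Gaussian matrix with $N_1\ge N_2$ lie in $\sqrt{N_1}\pm(\sqrt{N_2}+t)$ with probability at least $1-2e^{-t^2/2}$ [19]. The Gram matrix of any $s'$ columns of $X_0$ differs from the identity only in blocks of the forms $G_{I,I'}/\sqrt m$ and $G_{I'}^\top G_{I'}/m-I$. Take $t=O(\sqrt{s'r})$ and a union bound over the column sets. With probability at least $0.98$,

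$$\|G\|\le3\sqrt N,\qquad\big|\|X_0w\|-\|w\|\big|\le\delta\|w\|\quad\text{for all $s'$-sparse }w.\tag{5}$$

On this event the columns of $X_1$ have norm at most $2+\theta$. Therefore

$$m\le\operatorname{Tr}(A)\le(2+\theta)^2(m+N),\qquad A_{ii}\le(2+\theta)^2/d\le m/s.\tag{6}$$

In particular, $A$ is $s$-flat.

*The optimum is large.* The unit vector $E^\top(u,x)/\sqrt2$ has $d(a+b)\le k$ non-zeros. Its image under $X$ is $X_0((1+\theta)u,x)/\sqrt2$. Since $a+b\le s'$, eqn. (5) gives

$$\mathcal Z^*\ge(1-\delta)^2(1+\theta+\theta^2/2).\tag{7}$$

*The output is poor.* Let $z$ be the output after at most $q-1$ products, and write $Ez=(w_1,w_2)$. Let $t_i\in[0,1]$ be the fraction of the copies of column $i$ that lie in the support of $z$, so that $\sum_it_i\le s'$. If $c_i$ denotes the $i$-th column of $X_0$, then

$$\|X_0Ez\|^2\le\Big\|\sum_it_ic_ic_i^\top\Big\|\le(1+\delta)^2.$$

The last step holds because the norm is convex in $t$, so it is maximized at a zero–one vector with at most $s'$ ones.

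By Lemma 2.2, with probability at least $0.99$ we have $\theta|\langle x,w_2\rangle|\le\theta\sqrt{h/b}=\sqrt{a/(rm)}\le\delta$. Hence, with probability at least $0.97$, eqns. (5)–(7) hold together with

$$z^\top Az\le(1+2\delta)^2.\tag{8}$$

*Part (a).* Take $\theta=4\alpha$. Eqns. (7) and (8) give $\mathcal Z^*/\alpha-z^\top Az>1$. Since $\kappa=O(r)$, eqn. (6) gives $\operatorname{Tr}(A)\le C_2r^3s/d$. Choose $d=\lceil C_2r^3s\varepsilon\rceil$. Then $\varepsilon\operatorname{Tr}(A)\le1$, so (2) fails. Moreover, $q\ge\lfloor c'k/(r^4(1+s\varepsilon))\rfloor$ for a constant $c'>0$.

*Part (b).* Take $\theta=\min\{48\varepsilon,(2Kr)^{-1/2}\}$ and $d=\lceil(48\varepsilon/\theta)^2\rceil$. Then $\kappa\le1$ and $N\le4m$, so $\|X\|\le8$. The columns of $X$ have norm at most $3/\sqrt d$, so the rows of $A$ have norm at most $24/\sqrt d$.

Eqns. (7) and (8) give $\mathcal Z^*-z^\top Az>\theta/2$. After scaling $A$ by $\sqrt d/24$, its rows have norm at most one and the gap exceeds $\varepsilon$. Finally, either $d=1$ and $\kappa=O(r\varepsilon^2)$, or $\kappa=1$ and $d=O(r\varepsilon^2)$. In both cases $q\ge\lfloor c'k/(r\varepsilon^2)\rfloor$.

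In each part, with probability at least $0.97$ the input is admissible and the algorithm fails. This contradicts a success probability of $2/3$. ∎

## 3 SPCA via Multiscale Thresholding

We now show that Theorem 2.1(a) is tight, up to logarithmic factors, for $s\ge1/\varepsilon$ in two settings.

**Theorem 3.1.** *Guarantee (2) can be achieved with $\tilde O(1+k/(s\varepsilon))$ products and unrestricted computation (a) with $\alpha=1$ on all $s$-flat matrices, and (b) with any fixed $\alpha>1$ on all matrices.*

The algorithm builds a long list of sparse candidates and estimates their values from one sketch. The estimate is noisy when the candidate has a large gradient. In that case, a thresholded gradient step gains more than the noise can cost. This step is where the extra non-zeros are spent.

The estimates come from the next lemma. Its proof uses a standard consequence of Bernstein's inequality [19]. If $\Omega$ is Gaussian with $q\ge t$ columns, then with probability at least $1-2e^{-t}$,

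$$\big|q^{-1}\langle\Omega^\top u,\Omega^\top v\rangle-\langle u,v\rangle\big|\le C\|u\|\|v\|\sqrt{t/q}.\tag{9}$$

**Lemma 3.2.** *Let $F$ be a function on a finite set $\mathcal X$ such that $F(x)-F(x')=\langle u_{xx'},v_{xx'}\rangle$. Let $\Lambda\ge1$, and suppose that we know partitions $\mathcal P_{-1},\dots,\mathcal P_J$ of $\mathcal X$ with these properties:*

- *$\mathcal P_{-1}=\{\mathcal X\}$, and $\mathcal P_J$ consists of singletons;*
- *$|\mathcal P_j|\le e^{\Lambda2^j}$;*
- *$\|u_{xx'}\|\|v_{xx'}\|\le\rho2^{-j/2}$ whenever $x,x'$ share a cell of $\mathcal P_j$.*

*Let $\Omega$ be an independent Gaussian matrix with $q\ge4\Lambda2^J$ columns. From the vectors $\Omega^\top u_{xx'}$ and $\Omega^\top v_{xx'}$ we can find, with probability at least $1-e^{-\Lambda}$, a point $\hat x$ with*
$$F(\hat x)\ge\max F-O\big((J+1)\rho\sqrt{\Lambda/q}\big).$$

**Proof.** Fix a representative of every cell. Given $x$, put $x_J=x$, and let $x_{j-1}$ represent the cell of $\mathcal P_{j-1}$ that contains $x_j$. There are at most $e^{\Lambda2^j}$ links $(x_j,x_{j-1})$.

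Estimate each difference $F(x_j)-F(x_{j-1})$ using eqn. (9) with $t=4\Lambda2^j$. All errors are $O(\rho\sqrt{\Lambda/q})$, except with probability $\sum_j2e^{-3\Lambda2^j}\le e^{-\Lambda}$. Summing along the chain estimates $F(x)-F(x_{-1})$, and $x_{-1}$ does not depend on $x$. Return the point with the largest estimate. ∎

Our main subroutine receives an error parameter $\Delta>0$, together with $\sigma>0$ and $p_1,\dots,p_n\in(0,1]$ such that $A_{ii}\le\sigma p_i$. Let $J$ be the least positive integer with $32Jk\sigma2^{-J}\le\Delta$. For a large constant $C$, put

$$P=\operatorname{diag}(p),\qquad\tau_{ij}=\sqrt{\sigma p_i2^{-j}},\qquad\Lambda=\lceil C\ln(2n(1+\sigma/\Delta))\rceil.$$

Call a sequence $y^{(0)},\dots,y^{(J)}\in\mathbb R^n$ *consistent* if $|y_i^{(J)}|\le2\tau_{i0}$ and $|y_i^{(J)}-y_i^{(j)}|\le2\tau_{ij}$ for all $i,j$.

The *level* of coordinate $i$ is the first $j$ with $|y_i^{(j)}|>4\tau_{ij}$, if one exists. Consistency excludes level zero. At each level, keep the $7k$ coordinates with the largest $p_i$, breaking ties by index, or keep all of them if there are fewer. The *candidate* of the sequence equals $y^{(J)}$ on the kept coordinates and zero elsewhere. Candidates of distinct sequences are treated as distinct.

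> **Algorithm 1** `spca-multiscale`
>
> **Input:** products with $X$ and $X^\top$; parameters $k,\Delta,\sigma,p$.
>
> 1. For $j=0,\dots,J$, draw a Gaussian $G_j\in\mathbb R^{m\times\Lambda2^j}$ and compute $X^\top G_j$. Let $\mathcal Y_j$ consist of the vectors $\sqrt{\pi/2}\,X^\top G_jc/(\Lambda2^j)$ for all sign vectors $c$.
> 2. List the candidates of all consistent sequences in $\mathcal Y_0\times\dots\times\mathcal Y_J$.
> 3. Binary search over the multiples $\mu$ of $\Delta$ in $(0,n\sigma)$, using the following test with $H=A-\mu I$, $F(x)=x^\top Hx$, and $\Gamma(x)=\|P^{1/2}Hx\|^2$.
>    - (i) Compute estimates $\Gamma\le\hat\Gamma\le2\Gamma$ for all candidates. For $\gamma=2^i\mu^2\Delta$, $i\ge0$, group the candidates with $\hat\Gamma+\mu^2\Delta\in[\gamma,2\gamma)$.
>    - (ii) In each group, use Lemma 3.2 to find $\hat x$ that maximizes $F$ up to $\gamma/(2\mu)$.
>    - (iii) Let $g$ keep the $\lceil\sum_ip_i\rceil$ entries of $H\hat x$ of largest magnitude. Accept if $z=\hat x+g/\mu$ satisfies $F(z)>0$ for some group.
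> 4. **Return** $z/\|z\|$ from the largest accepted $\mu$, or $e_1$ if no test accepts.

**Lemma 3.3.** *With probability at least $0.99$, Algorithm 1 makes $(1+k\sigma/\Delta)\Lambda^{O(1)}$ products and returns a unit vector of value at least $\mathcal Z^*-3\Delta$ with at most $7kJ+\lceil\sum_ip_i\rceil$ non-zeros.*

**Proof.** The sparsity bound holds by construction. We may assume $\mathcal Z^*>0$.

*One candidate is good.* Let $x^*$ be optimal, with support $S^*$. Put $v=Xx^*/\|Xx^*\|$ and $y=X^\top v$. Then $\sum_{i\in S^*}y_i^2\ge\langle y,x^*\rangle^2=\mathcal Z^*$.

For a Gaussian vector $\omega$, the variable $\sqrt{\pi/2}\,(X^\top\omega)_i\operatorname{sign}\langle\omega,v\rangle$ has mean $y_i$ and subgaussian norm $O(\sqrt{A_{ii}})$. Take $c=\operatorname{sign}(G_j^\top v)$ in Step 1. By Hoeffding's inequality and a union bound, with probability at least $0.999$ the resulting vectors satisfy $|y_i^{(j)}-y_i|\le\tau_{ij}$ for all $i,j$. Since $|y_i|\le\tau_{i0}$, this sequence is consistent. Let $x^\circ$ be its candidate.

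A coordinate of level $j$ satisfies $9\tau_{ij}^2\le y_i^2\le50\tau_{ij}^2$. Suppose some coordinates of $S^*$ at level $j$ are discarded. Then at least $6k$ coordinates outside $S^*$ are kept at that level, each with $\tau_{ij}$ at least as large as that of any discarded coordinate. As $6\cdot9\ge50$, their total $y_i^2$ is at least that of the discarded part of $S^*$.

A coordinate with no level has $y_i^2\le25\sigma2^{-J}$. It follows that

$$2\langle x^\circ,y\rangle-\|x^\circ\|^2=\sum_{i\text{ kept}}\big(y_i^2-(y_i-y_i^{(J)})^2\big)\ge\mathcal Z^*-(25+7J)k\sigma2^{-J}\ge\mathcal Z^*-\Delta.$$

Now let $\Delta\le\mu\le\mathcal Z^*-2\Delta$. Then $\|Xx^\circ\|\ge\langle x^\circ,y\rangle\ge(\mu+\Delta+\|x^\circ\|^2)/2$. The AM–GM inequality gives $\|Xx^\circ\|^2\ge\mu(\Delta+\|x^\circ\|^2)$, that is,

$$F(x^\circ)\ge\mu\Delta.\tag{10}$$

*The test is cheap.* There are at most $e^{2\Lambda2^J}$ candidates. By eqn. (9), Step (i) needs only $HP^{1/2}\Omega$ for a Gaussian $\Omega$ with $O(\Lambda2^J)$ columns. There are $O(\Lambda)$ nonempty groups, because $\|x\|^2\le4n\sigma$, $\|H\|\le n\sigma$, and $\mu\ge\Delta$.

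Within a group, let $\mathcal P_j$ classify candidates by the prefix $(y^{(0)},\dots,y^{(j)})$. It has at most $e^{2\Lambda2^j}$ cells. Let $x,x'$ share a cell. They have the same coordinates at levels up to $j$ and keep the same ones, so on these coordinates $|x_i-x_i'|\le4\tau_{ij}$. On all other coordinates, $|x_i|$ and $|x_i'|$ are at most $6\tau_{ij}$.

Thus $|x_i-x_i'|\le12\tau_{ij}$ for every $i$, and consistency gives the same bound for $j=-1$. Also, $x-x'$ has at most $14kJ$ non-zeros. Write

$$F(x)-F(x')=\big\langle P^{-1/2}(x-x'),\ P^{1/2}H(x+x')\big\rangle.$$

The first factor has norm $O(\sqrt{kJ\sigma2^{-j}})$, and the second has norm $O(\sqrt\gamma)$. Lemma 3.2 therefore applies with $2\Lambda$ in place of $\Lambda$ and $\rho=O(\sqrt{kJ\sigma\gamma})$, using a fresh sketch $HP^{1/2}\Omega$. Since $\gamma\ge\mu^2\Delta$, its error is at most $\gamma/(2\mu)$ for

$$q=O(\Lambda2^J+\Lambda J^3k\sigma/\Delta).$$

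We have $J=O(\Lambda)$ and $2^J=O(1+Jk\sigma/\Delta)$, and there are $O(\Lambda)$ tests. This proves the bound on products. All the sketches in Step 3 succeed except with probability $O(\Lambda^2e^{-\Lambda})$.

*The test accepts.* Since $H\succeq-\mu I$ and $g^\top H\hat x=\|g\|^2$,

$$F(z)\ge F(\hat x)+\|g\|^2/\mu\ge F(\hat x)+\Gamma(\hat x)/\mu.$$

The second inequality uses $p_i\le1$. Let $\mu\le\mathcal Z^*-2\Delta$, and consider the group that contains $x^\circ$. There $\Gamma(\hat x)\ge(\gamma-\mu^2\Delta)/2$, so eqn. (10) yields

$$F(z)\ge\mu\Delta-\frac\gamma{2\mu}+\frac{\gamma-\mu^2\Delta}{2\mu}=\frac{\mu\Delta}2>0.$$

The search ends with two consecutive multiples of $\Delta$. The smaller one is zero or was accepted. The larger one was rejected or is at least $n\sigma\ge\mathcal Z^*$, so it exceeds $\mathcal Z^*-2\Delta$. Hence the output has value at least $\mathcal Z^*-3\Delta$. ∎

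For $s$-flat matrices, Theorem 3.1 follows by taking $p_i$ proportional to an estimate of $A_{ii}$. For general matrices, we first keep the coordinates with large diagonal entries and eliminate them through a Schur complement. The details are in Appendix B.

**Interpretation of the trade-off.** Doubling $s$ permits doubling every $p_i$, which doubles the guaranteed gain of the gradient step. The sketch may then have twice the variance, so it needs half as many products. Theorem 2.1(a) says that, for $s\ge1/\varepsilon$, no other use of the extra coordinates is substantially better.

## 4 SPCA via Chaining for Bounded Rows

Under the normalization of `spca-sdp`, extra non-zeros are unnecessary. The following bound matches Theorem 2.1(b).

**Theorem 4.1.** *With unrestricted computation, guarantee (3) can be achieved with $s=k$ using $O(k\varepsilon^{-2}\ln(2n/\varepsilon)\ln^2k)$ non-adaptive multiplications by $A$.*

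**Proof.** Let $\mathcal X$ be a union of $\varepsilon/(8\sqrt k)$-nets, one for the unit sphere on each support of size $k$. Then $|\mathcal X|\le e^{\Lambda k}$ for $\Lambda=C\ln(2n/\varepsilon)$. Every $k$-sparse $x$ satisfies $\|Ax\|\le\|x\|_1\le\sqrt k\|x\|$, so some point of $\mathcal X$ has value at least $\mathcal Z^*-\varepsilon/4$.

By eqn. (9), a first sketch with $O(\Lambda k)$ columns overestimates all distances $\|A(x-x')\|$ by a factor of at most two. Let $J=\lceil\log_2k\rceil$. For $0\le j<J$, choose a maximal set $\mathcal N_j\subseteq\mathcal X$ whose estimated pairwise distances exceed $2\sqrt{k2^{-j}}$. Its true pairwise distances exceed $\sqrt{k2^{-j}}$. For a Gaussian vector $\omega$, Sudakov's inequality [19] gives

$$\sqrt{k2^{-j}\ln|\mathcal N_j|}\le C'\,\mathbb E\max_{x\in\mathcal X}\langle\omega,Ax\rangle\le C'\sqrt k\,\mathbb E\|A\omega\|_\infty\le C'\sqrt{2k\ln(2n)}.$$

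Thus $|\mathcal N_j|\le e^{\Lambda2^j}$ if $C$ is large enough. Assign each point to its nearest member of $\mathcal N_j$ in estimated distance. This defines a partition $\mathcal P_j$ whose cells have true diameter at most $4\sqrt{k2^{-j}}$.

Apply Lemma 3.2 with $F(x)=x^\top Ax$, $u_{xx'}=x+x'$, $v_{xx'}=A(x-x')$, and $\rho=8\sqrt k$. A second sketch with $O(J^2\Lambda k/\varepsilon^2)$ columns makes the error at most $\varepsilon/2$. Both sketches can be drawn in advance. ∎

## 5 Conclusion, limitations, and future work

For $s\ge\max\{k,1/\varepsilon\}$, the trace-additive guarantee of [6] forces about $k/(s\varepsilon)$ products. The bounded-row guarantee (3) forces about $k/\varepsilon^2$ products at every sparsity. Three limitations remain.

1. For $\alpha=1$ on matrices that are not $s$-flat, the lower bound holds, but we have not matched it for $s\gg k$. We also do not claim tightness for (2) when $s<1/\varepsilon$.
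2. Our algorithms do not run in polynomial time, and Theorem 3.1 uses products with $X$ rather than only with $A$. It would be interesting to know which parts of the trade-off survive these restrictions.
3. The lower bounds count products. They do not limit the running time of methods that work directly with the entries of $A$, such as general semidefinite solvers.

## Appendix A. The hidden submatrix: Proofs

We use the following result.

**Theorem A.1** (Park and Pham [15, Theorem 1.2]). *There is an absolute constant $L_0\ge1$ with the following property. Let $f(S)=\sup_\lambda\sum_{i\in S}\lambda_i$, where $\lambda$ ranges over a family of non-negative vectors in $\mathbb R^N$. Let $R\subseteq[N]$ contain each element independently with probability $p\in(0,1)$, and assume $0<\mathbb Ef(R)<\infty$. Then there is a family $\mathcal G_0$ with $\sum_{T\in\mathcal G_0}p^{|T|}\le1/2$ such that every $S$ with $f(S)\ge L_0\mathbb Ef(R)$ contains a member of $\mathcal G_0$.*

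We first deduce that a set correlating with a low-dimensional subspace contains a large witness.

**Lemma A.2.** *Let $V$ be an orthogonal projection on $\mathbb R^N$ of rank at most $q$. Let $p\in(0,1)$ and $h\ge100L_0^2(p^2N+pq)$. There is a family $\mathcal G$ of sets of size at least $h/4$, with $\sum_{T\in\mathcal G}p^{|T|}\le1$, such that every $S$ with $\|V1_S\|^2>h$ contains a member of $\mathcal G$.*

**Proof.** We may assume $V\ne0$. Let $f(S)=\sup_v\sum_{i\in S}|v_i|$, where $v$ ranges over the unit ball of the range of $V$. Then $\|V1_S\|\le f(S)\le\sqrt{|S|}$.

Let $\xi$ be the indicator vector of $R$ multiplied by independent random signs. Centering, symmetrization, and the contraction principle [11, Theorem 4.12] give

$$\mathbb Ef(R)\le p\sqrt N+4\,\mathbb E\|V\xi\|\le p\sqrt N+4\sqrt{pq}\le\frac{\sqrt h}{2L_0}.$$

Take $\mathcal G_0$ from Theorem A.1. Its members are nonempty, since their total weight is below one. Let $\mathcal G$ consist of all disjoint unions of members of $\mathcal G_0$ that have size at least $h/4$. Its total weight is at most $\sum_{j\ge1}2^{-j}=1$.

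Suppose $f(S)>\sqrt h$, and let $T\subseteq S$ have size below $h/4$. Then $f(S\setminus T)\ge f(S)-\sqrt{|T|}>\sqrt h/2$, so $S\setminus T$ contains a member of $\mathcal G_0$. Starting from $T=\emptyset$ and adding such members one at a time, we reach a member of $\mathcal G$ inside $S$. ∎

**Proof of Lemma 2.2.** Let $D=300e^6$ and $K=100L_0^2D^2$. Condition on the algorithm's random choices, pad it to $q-1$ queries, and treat its output as a $q$-th query to $Y$.

*Stopped likelihood ratios.* Consider the first $t$ queries. Let $V_t$ and $W_t$ project onto the spans of those made to $Y$ and to $Y^\top$, respectively. Their answers carry the same information as $\Pi_tY$, where

$$\Pi_tM=M-(I-W_t)M(I-V_t).$$

The maps $\Pi_t$ are increasing orthogonal projections for the Frobenius inner product, and $\Pi_t$ is determined by the first $t-1$ answers.

Let $\mathbb E_0$ denote expectation when the algorithm runs on $Y=G$. Given the past, $(\Pi_t-\Pi_{t-1})Y$ is then a standard Gaussian on the range of $\Pi_t-\Pi_{t-1}$. This follows by induction from the independence of orthogonal Gaussian components. Adding a fixed signal $\Theta=\nu1_U1_S^\top$ shifts the conditional mean by $(\Pi_t-\Pi_{t-1})\Theta$. Hence the likelihood ratio of the first $t$ answers is

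$$L_t(\Theta)=\exp\big(\langle\Pi_t\Theta,Y\rangle-\tfrac12\|\Pi_t\Theta\|_F^2\big).$$

Let $\tau=\tau(\Theta)$ be the largest $t\le q$ with $\|V_t1_S\|^2\le h$ and $\|W_t1_U\|^2\le h$. The event $\{\tau\ge t\}$ is determined by the first $t-1$ answers. Put $L(\Theta)=L_\tau(\Theta)$. Changing measure on each event $\{\tau=t\}$ shows that, in the planted model,

$$\Pr[\tau<q]=\mathbb E_0\,\mathbb E_{U,S}\big[L(\Theta)\mathbf 1\{\tau<q\}\big].\tag{11}$$

If $\tau=q$, the output satisfies the conclusion of the lemma. It remains to bound eqn. (11).

*Moments.* Take signals $\Theta_1,\dots,\Theta_r$ with stopping times $\tau_1,\dots,\tau_r$, and let $B=\sum_i\Pi_{\tau_i}\Theta_i$. Then

$$\prod_iL(\Theta_i)=\exp\big(\langle B,Y\rangle-\tfrac12\|B\|_F^2\big)\cdot\exp\Big(\sum_{i<j}\langle\Pi_{\tau_i}\Theta_i,\Pi_{\tau_j}\Theta_j\rangle\Big).$$

The matrix $B$ is the sum over $t$ of the mutually orthogonal increments $(\Pi_t-\Pi_{t-1})\sum_i\mathbf 1\{\tau_i\ge t\}\Theta_i$. Each increment is determined before the $t$-th answer. Integrating one answer at a time shows that the first factor has $\mathbb E_0$-mean one.

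For the second factor, fix $i<j$ and put $t=\min\{\tau_i,\tau_j\}$, $\xi=1_{S_i}^\top V_t1_{S_j}$, and $\zeta=1_{U_i}^\top W_t1_{U_j}$. By Cauchy–Schwarz and the stopping rule, $|\xi|,|\zeta|\le h$. Using $\nu^2h\le1/r$,

$$\langle\Pi_{\tau_i}\Theta_i,\Pi_{\tau_j}\Theta_j\rangle=\nu^2\big(|U_i\cap U_j|\,\xi+|S_i\cap S_j|\,\zeta-\xi\zeta\big)\le\frac{|U_i\cap U_j|+|S_i\cap S_j|+h}r.\tag{12}$$

From now on, $T\subseteq[N]$ ranges over sets that meet each block at most once, since no other set can lie in $S$. Define $L_T=\mathbb E_{U,S}[L(\Theta)\mid T\subseteq S]$. To bound $\mathbb E_0L_T^r$, draw $\Theta_1,\dots,\Theta_r$ independently under this conditioning.

Given $S_1,\dots,S_{j-1}$, let $c_x=\frac1r|\{i<j:x\in S_i\}|$ for $x\in[N]$. Then $0\le c_x\le1$ and $\sum_xc_x\le b$. The conditional mean of $\exp(\sum_{x\in S_j}c_x)$ factors over the blocks:

- A block that meets $T$ contributes at most $e$.
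- Any other block $I$ contributes at most $1+(2b/N)\sum_{x\in I}c_x$.

This conditional mean is therefore at most $\exp(|T|+2b^2/N)$. In the same way, $U_j$ contributes at most $\exp(2a^2/m)$. By eqn. (4), $2a^2/m+2b^2/N\le h/2$. Combining these bounds with eqn. (12) gives

$$\mathbb E_0L_T^r\le e^{r(|T|+h)}.$$

For every integer $t\ge h/4$, since $r\ge\ln N$, we obtain

$$\mathbb E_0\max_{|T|=t}L_T\le\big(N^te^{5rt}\big)^{1/r}\le e^{6t}.\tag{13}$$

*Covering the failure event.* If $\tau<q$, then $\|V_q1_S\|^2>h$ or $\|W_q1_U\|^2>h$. Consider the first event. If $Db/N\ge1$, then $h\ge b$ and the event is impossible.

Otherwise, fix $Y$ in eqn. (11). This fixes $V_q$, independently of $(U,S)$. Apply Lemma A.2 to $V_q$ with $p=Db/N$, which eqn. (4) permits. Since $\Pr[T\subseteq S]=(b/N)^{|T|}$,

$$\mathbb E_{U,S}\big[L(\Theta)\mathbf 1\{\|V_q1_S\|^2>h\}\big]\le\sum_{T\in\mathcal G}(b/N)^{|T|}L_T\le\max_{|T|\ge h/4}D^{-|T|}L_T.$$

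By eqn. (13), the right-hand side has $\mathbb E_0$-mean at most $\sum_{t\ge1}300^{-t}=1/299$. The event involving $U$ is symmetric. Hence $\Pr[\tau<q]\le2/299<0.01$. ∎

## Appendix B. Multiscale thresholding: Proof of Theorem 3.1

We stop every call to Algorithm 1 when it exceeds the budget in Lemma 3.3. Let $C$ be a large constant.

*The case $s<Ck\ln(2/\varepsilon)$.* Here we can afford $O(1/\varepsilon)$ products. Let $\Pi$ project onto the range of $X\Omega$, where $\Omega$ is Gaussian with $2t\ge4$ columns. By [8, Theorem 10.6],

$$\mathbb E\|(I-\Pi)X\|\le7\|X\|_F/\sqrt t.$$

(If $2t>\min\{m,n\}$, the left-hand side is zero.) The matrix $\hat A=X^\top\Pi X$ can be computed with $4t$ products. For $t=O(1/\varepsilon)$, Markov's inequality gives $0\preceq A-\hat A\preceq\varepsilon\operatorname{Tr}(A)I$ with probability at least $0.9$. An exact solution of eqn. (1) for $\hat A$ then satisfies (2) with $\alpha=1$.

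*Weights.* Now assume $s\ge Ck\ln(2/\varepsilon)$. By eqn. (9), $O(\ln n)$ products give numbers $d_i$ with $A_{ii}\le d_i\le2A_{ii}$ for all $i$, with probability at least $0.99$. Delete the zero columns, and put

$$\bar d=\sum_id_i,\qquad\sigma=4\bar d/s,\qquad p_i=d_i/\sigma,\qquad T=\{i:p_i>1\}.$$

Then $|T|+\sum_{i\notin T}p_i\le s/4$. Every call below has $J=O(\ln(2/\varepsilon))$, so every output has at most $s/4+1+7kJ\le s$ non-zeros.

*Part (a).* If $A$ is $s$-flat, then $T$ is empty. Apply Lemma 3.3 with $\Delta=\varepsilon\bar d/6$. The loss is at most $\varepsilon\operatorname{Tr}(A)$, and $k\sigma/\Delta=24k/(s\varepsilon)$.

*Part (b).* Define $\eta$ by $(1-\eta)^5=1/\alpha$, and let $\Sigma=X_TX_T^\top$. For any set $I$, the power method finds a unit vector supported on $I$ of value at least $(1-\eta)\|X_I\|^2$. It uses $O(\ln n)$ products and succeeds with probability at least $0.99$.

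We run it on $T$ and on the sets constructed below, and return the best vector found. The run on $T$ suffices unless

$$\mathcal Z^*>\varepsilon\operatorname{Tr}(A)\qquad\text{and}\qquad\|\Sigma\|<(1-\eta)^4\mathcal Z^*,$$

so assume both inequalities. We perform the next construction for every $\mu=\bar d(1-\eta)^j$, $j\ge0$, that is at least $\varepsilon\bar d/(2\alpha)$. One of these values satisfies $(1-\eta)^3\mathcal Z^*\le\mu\le(1-\eta)^2\mathcal Z^*$, and we analyze only that one.

Let $\ell$ be a constant with $(1-\eta)^\ell\le\eta$. Form $M$ by stacking the first $\ell$ matrices of the sequence $I,\ X_T^\top,\ X_TX_T^\top,\dots$, with term $t=0,1,\dots$ scaled by $\mu^{-(t+1)/2}$. Multiplying by $M$ or $M^\top$ costs $O(1)$ products. We have $M^\top M=\sum_{t<\ell}\Sigma^t/\mu^{t+1}$ and $\|\Sigma\|\le(1-\eta)\mu$, so

$$(1-\eta)(\mu I-\Sigma)^{-1}\preceq M^\top M\preceq(\mu I-\Sigma)^{-1}\preceq\frac I{\eta\mu}.\tag{14}$$

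Let $S$ be the part of an optimal support that lies outside $T$. Some unit vector $v$ satisfies $v^\top\Sigma v+\|X_S^\top v\|^2\ge\mathcal Z^*$. Since $\mathcal Z^*\ge\mu$, this implies

$$\|X_S^\top v\|^2\ge(\mathcal Z^*/\mu)\,v^\top(\mu I-\Sigma)v.$$

By eqn. (14), $\|MX_S\|^2\ge(1-\eta)\mathcal Z^*/\mu\ge1+\eta$.

Apply Lemma 3.3 to the data matrix $MX_{[n]\setminus T}$, with the same weights $p_i$, with $\sigma/(\eta\mu)$ in place of $\sigma$, and with $\Delta=\eta/3$. This costs $\tilde O(1+k/(s\varepsilon))$ products, because $\mu\ge\varepsilon\bar d/(2\alpha)$. It returns a support $I$ with $\|MX_I\|\ge1$.

By eqn. (14), $\|(\mu I-\Sigma)^{-1/2}X_I\|\ge1$, which is equivalent to $\|X_{T\cup I}\|^2\ge\mu$. The power method on $T\cup I$ therefore gives value at least $(1-\eta)\mu\ge\mathcal Z^*/\alpha$. The total failure probability is at most $0.04$. ∎
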